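# Hidden Convexity of (sub-)Riemannian Balls in Half-Angle Coordinates

Claude

*Autonomous unpublished manuscript*

**Abstract.** The morphological kernels of PDE-based group equivariant networks (PDE-G-CNNs) are functions of a left-invariant distance on the space of positions and orientations. In practice this distance is replaced by a norm in the half-angle coordinates. That approximation is exact for spatially isotropic metrics and deteriorates as the anisotropy grows.

By symmetry, the exact distance depends only on the *squares* of the half-angle coordinates. We ask what its balls look like in these squares. We prove that they are convex, provided the angle is measured by its chord. This holds for every radius and every anisotropy, including the sub-Riemannian case. Each ball is the intersection of an explicit one-parameter family of half-angle quadrics.

As consequences we recover the whole distance from its values on one plane, and we find the exact radius at which the θ-isocontours stop being convex. We also show that the chordal half-angle kernel commutes with the exact kernel.

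**Keywords:** Morphological convolutions, Riemannian geometry, sub-Riemannian geometry, Half-angle coordinates, Convexity

## 1 Introduction

Max pooling, dilation and erosion all require knowing which points lie within a given distance of each other. In the plane this is easy, since a ball is described by one quadratic inequality. It is harder on the space $\mathbb M_2$ of positions and orientations, where moving sideways costs more than moving forward.

PDE-G-CNNs [2] perform dilation and erosion on $\mathbb M_2$ with the kernels
$$k_t^\alpha=\frac t\beta\Big(\frac dt\Big)^\beta,\qquad \frac1\alpha+\frac1\beta=1. \tag{1}$$
Here $d$ is the distance to a reference point, with costs $w_1\le w_2$ and $w_3$ for forward, lateral and angular motion. Because $d$ is expensive to compute, Bellaard, Bon, Pai, Smets and Duits [1] approximate it by
$$\rho_b=\sqrt{(w_1b^1)^2+(w_2b^2)^2+(w_3\theta)^2},\qquad b^1+ib^2=e^{-i\theta/2}(x+iy).$$
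They prove $\zeta^{-1}d\le\rho_b\le\zeta d$, where $\zeta=w_2/w_1$ is the spatial anisotropy, and they show that $\rho_b$ is poor for large $\zeta$. The approximation has since been used for optimal transport [3] and mixture models [4].

It is also shown in [1] that $d$ has eight symmetries, which flip the signs of $b^1$, $b^2$ and $\theta$. Hence $d$ is a function of
$$X=(b^1)^2,\qquad Y=(b^2)^2,\qquad Z=4\sin^2\tfrac\theta2. \tag{2}$$
This raises a question: *what is the shape of an exact ball in the variables $(X,Y,Z)$?* In $(x,y,\theta)$ the balls are twisted, develop dents, and eventually wrap around the circle of orientations. We show that in $(X,Y,Z)$ they are always convex. So, although a single half-angle quadric can be a poor model of the ball, a one-parameter family of them describes it without error.

The closest earlier work is by Moiseev and Sachkov [5] and Sachkov [6]. For $w_2=\infty$ they integrate the geodesics, express the endpoints in the functions $b^1,b^2$, and determine the cut time. This gives a parametrisation of the sub-Riemannian spheres. Our Proposition 1 and Lemma 3 adapt their endpoint formulas and their Maxwell point argument to all $w_2$. We do not need the optimal synthesis.

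Other descriptions of $d$ are approximate. They include the nilpotent approximations of [7] and the leading error term of the logarithmic approximation, computed in [8] on the similarity group. On a large class of step-two Carnot groups, Li [9] writes the squared distance as the supremum of an explicit concave function, which is similar in spirit to our result. To our knowledge the convexity is new, also in the sub-Riemannian case.

### 1.1 Contributions

- Theorem 1 shows that every ball is convex in $(X,Y,Z)$ and describes it by explicit linear inequalities.
- The same theorem recovers $d$ from its restriction to $b^1=0$, so that a two-dimensional table determines the exact kernel.
- It also shows that all θ-slices of the ball of radius $r$ are convex precisely when $r\sqrt{\zeta^2-1}\le\pi w_3$.
- Theorem 2 shows that, after $\theta$ is replaced by its chord in $\rho_b$, approximate and exact erosions commute.

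### 1.2 Outline

Section 2 fixes notation and Section 3 computes the endpoints of geodesics. Section 4 introduces the quadrics. The main theorem is stated and proved in Section 5, with one calculation deferred to Appendix A. Section 6 treats commutation and Section 7 concludes.

## 2 Preliminaries

**Metric.** We identify $\mathbb M_2$ with $SE(2)$, and the reference point $\mathbf p_0=(0,0,0)$ with the identity. The left-invariant vector fields
$$\mathcal A_1=\cos\theta\,\partial_x+\sin\theta\,\partial_y,\qquad \mathcal A_2=-\sin\theta\,\partial_x+\cos\theta\,\partial_y,\qquad \mathcal A_3=\partial_\theta$$
are declared orthogonal, with lengths $w_1,w_3\in(0,\infty)$ and $w_2\in[w_1,\infty]$. If $w_2=\infty$, motion along $\mathcal A_2$ is forbidden. We write $d(\mathbf p)=d(\mathbf p_0,\mathbf p)$ and $B_r=\{d\le r\}$.

The function $d$ is continuous, the balls are compact, and length minimizers exist. Every constant speed minimizer is the projection of a trajectory of the geodesic Hamiltonian, and is therefore real-analytic. For $w_2=\infty$ this holds because the distribution is contact [10].

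**Squared half-angle coordinates.** The smooth map $Q=(X,Y,Z)$ of (2) sends $\mathbb M_2$ onto
$$\Pi=[0,\infty)^2\times[0,4].$$
Its fibres are the orbits of the eight symmetries. By [1, Lem. 1 and 3] we have $d=D\circ Q$ for a continuous function $D$ on $\Pi$. We put $\tilde B_r=\{D\le r\}$. As in [1], points with $X=0$, $Y=0$ or $Z=0$ are called *coradial*, *cocircular* or *parallel*, respectively.

**Normalisation.** Let $\kappa=w_3^2(w_1^{-2}-w_2^{-2})$. If $\zeta>1$, we may divide positions by $\sqrt\kappa$ and lengths by $w_3$. The metric then becomes *normalised*:
$$w_1^{-2}=1+\delta,\qquad w_2^{-2}=\delta,\qquad w_3=1,\qquad\text{where }\ \delta=\frac1{\zeta^2-1}\ge0. \tag{3}$$

**Elliptic functions.** For $m>0$ let $\operatorname{am}t$ be the solution of
$$\ddot\chi=-m\sin\chi\cos\chi,\qquad \chi(0)=0,\qquad\dot\chi(0)=1.$$
Its sine, cosine and derivative are Jacobi's functions $\operatorname{sn}$, $\operatorname{cn}$ and $\operatorname{dn}$ with parameter $m$ [11]. They are analytic in $(t,m)$, and $\operatorname{dn}^2=1-m\operatorname{sn}^2$. Let $K$ be the complete elliptic integral of the first kind, as a function of the parameter.

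- If $m<1$, then $\operatorname{dn}>0$ and $\operatorname{am}$ reaches $\pi/2$ at $K(m)$.
- If $m=1$, then $\operatorname{sn}=\tanh$ and $\operatorname{cn}=\operatorname{dn}=1/\cosh$.
- If $m>1$, then $\operatorname{cn}>0$. The first positive zeros of $\operatorname{dn}$ and $\operatorname{sn}$ are $K(1/m)/\sqrt m$ and $2K(1/m)/\sqrt m$.

We will also use
$$J(t)=\int_0^t(\delta+\operatorname{sn}^2),\qquad G(t)=J(t)\operatorname{dn}t+\operatorname{sn}t\operatorname{cn}t.$$

**Morphological convolution.** We set $(k_1\,\square\,k_2)(\mathbf p)=\inf\{k_2(g)+k_1(g')\mid gg'=\mathbf p\}$.

## 3 Geodesics in Half-Angle Coordinates

Assume (3). In terms of the left-invariant momenta $p_i$, the geodesic equations are
$$\dot\gamma=(1+\delta)p_1\mathcal A_1+\delta p_2\mathcal A_2+p_3\mathcal A_3,$$
$$\dot p_1=p_2p_3,\qquad \dot p_2=-p_1p_3,\qquad \dot p_3=-p_1p_2.$$
If $p$ is constant, two of its components vanish, and the geodesic from $\mathbf p_0$ runs along a coordinate axis.

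Otherwise the first integrals $p_1^2+p_3^2$ and $p_1^2+p_2^2$ are positive. We rescale time so that they equal $1$ and $m$. Up to a time shift and a change of two signs,
$$(p_1,p_2,p_3)=(\sqrt m\operatorname{sn}t,\ \sqrt m\operatorname{cn}t,\ \operatorname{dn}t). \tag{4}$$
The sign changes come from the isometries that send $(x,y,\theta)$ to $(-x,-y,\theta)$, $(-x,y,-\theta)$ or $(x,-y,-\theta)$. These preserve $Q$, so we may ignore them.

Let $\gamma_{m,\tau,u}$ be the geodesic that starts at $\mathbf p_0$ and follows (4) for $t\in[\tau-u,\tau+u]$. Its length is $2u\sqrt{1+\delta m}$. We abbreviate
$$s=\operatorname{sn}u,\quad c=\operatorname{cn}u,\quad n=\operatorname{dn}u,\quad J=J(u),\quad G=G(u).$$

**Proposition 1 (Endpoints).** *Let $\Delta=1-ms^2\operatorname{sn}^2\tau$. Then $\Delta>0$, and the endpoint of $\gamma_{m,\tau,u}$, with $\theta$ lifted continuously, satisfies*
$$b^1=\frac{2\sqrt m\,G\operatorname{sn}\tau}{\sqrt\Delta},\qquad b^2=\frac{2\sqrt m\,J\operatorname{cn}\tau}{\sqrt\Delta},\qquad e^{i\theta/2}=\frac{c+is\operatorname{dn}\tau}{\sqrt\Delta}. \tag{5}$$

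*Proof.* We have $\Delta>0$ because $\operatorname{sn}^2\le\min(1,1/m)$, with strict inequality if $m=1$.

The final angle is $\theta=\operatorname{am}(\tau+u)-\operatorname{am}(\tau-u)$. Define $\phi$ by $\phi\pm\theta/2=\operatorname{am}(\tau\pm u)$. The two numbers
$$\frac{\operatorname{cn}\tau+in\operatorname{sn}\tau}{\sqrt\Delta},\qquad \frac{c+is\operatorname{dn}\tau}{\sqrt\Delta}$$
have modulus one. By the addition theorems for $\operatorname{sn}$ and $\operatorname{cn}$, their product and quotient are $e^{i\operatorname{am}(\tau\pm u)}$. By continuity from $u=0$ they equal $e^{i\phi}$ and $e^{i\theta/2}$.

Integrating the spatial velocity gives
$$b^1+ib^2=\sqrt m\,e^{-i\phi}\int_{\tau-u}^{\tau+u}\big(\operatorname{sn}\operatorname{cn}+i(\delta+\operatorname{sn}^2)\big).$$
The two real integrals are
$$\int_{\tau-u}^{\tau+u}\operatorname{sn}\operatorname{cn}=\frac{2sc\operatorname{sn}\tau\operatorname{cn}\tau}{\Delta},\qquad \int_{\tau-u}^{\tau+u}(\delta+\operatorname{sn}^2)=2J+\frac{2scn\operatorname{sn}^2\tau}{\Delta}.$$
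The first is the addition theorem for $\operatorname{dn}$. In the second, both sides agree at $\tau=0$ and have $\tau$-derivative $4scn\operatorname{sn}\tau\operatorname{cn}\tau\operatorname{dn}\tau/\Delta^2$. Hence
$$b^1+ib^2=2\sqrt m\Big(iJe^{-i\phi}+\frac{sc\operatorname{sn}\tau}{\sqrt\Delta}\Big),$$
which gives (5). ∎

## 4 Half-Angle Quadrics

We keep (3) and fix $r>0$. From now on
$$u=u(m)=\frac r{2\sqrt{1+\delta m}},$$
so that $\gamma_{m,\tau,u}$ has length $r$. The quantities $s,c,n,J,G$ become functions of $m$. In Sections 4 and 5 and in Appendix A, a prime denotes $d/dm$.

Let $I^0$ be the set of $m>0$ for which $\operatorname{sn}$ and $\operatorname{cn}$ are positive on $(0,u]$. For $m<1$ this means $u<K(m)$, and for $m>1$ it means $u\sqrt m<2K(1/m)$. Now $u$ is nonincreasing, $u\sqrt m$ is increasing, and $K$ increases to $\infty$ on $(0,1)$. So $I^0$ is an open interval containing $1$.

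On $I^0$ we define
$$\mu=\frac{Jn}{sc},\qquad h=4(mJ^2+\mu s^2),\qquad I=\{m\in I^0\mid \mu>-1\}. \tag{6}$$
Note that $1+\mu=G/(sc)$. Moreover $h=4JF>0$, where
$$F:=mJ+\frac{ns}c=\delta mu+\int_0^u\frac{\operatorname{dn}^2}{\operatorname{cn}^2}. \tag{7}$$
The last equality holds because $\operatorname{dn}\operatorname{sn}/\operatorname{cn}$ has derivative $\operatorname{dn}^2/\operatorname{cn}^2-m\operatorname{sn}^2$.

For $m\in I$, the *half-angle quadric* with parameter $m$ is the region $L_\mu\le h$, where
$$L_\mu(X,Y,Z)=\frac\mu{1+\mu}X+Y+\mu Z.$$
We also define $\ell_m\subset\Pi$ as the set of points
$$\frac4{1-ms^2\sigma}\Big(mG^2\sigma,\ \ mJ^2(1-\sigma),\ \ s^2(1-m\sigma)\Big),\qquad 0\le\sigma\le\min(1,1/m). \tag{8}$$
By Proposition 1 with $\sigma=\operatorname{sn}^2\tau$, this is the closure of the image under $Q$ of the endpoints of the geodesics $\gamma_{m,\tau,u}$, $\tau\in\mathbb R$. In particular $\ell_m\subset\tilde B_r$.

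**Lemma 1 (Straight segments).** *For $m\in I$, the set $\ell_m$ is a line segment from a coradial point to a cocircular point (if $m\le1$) or a parallel point (if $m\ge1$). On it,*
$$Z+\frac X{(1+\mu)^2}=4s^2,\qquad Y+\frac{\mu^2X}{(1+\mu)^2}=4mJ^2,\qquad L_\mu=h. \tag{9}$$

*Proof.* Insert $G=(1+\mu)sc$ and $\mu sc=Jn$ in (8). The first two identities reduce to
$$1-m\sigma+mc^2\sigma=1-ms^2\sigma=1-\sigma+n^2\sigma.$$
They define a line. Adding $\mu$ times the first to the second gives the third. The endpoints are read off from (8). ∎

The key estimate is that the planes $L_\mu=h$ turn monotonically with $m$.

**Lemma 2 (Monotonicity).** *On $I^0$ we have $s'<0$, $\mu'<0$ and $h'=4s^2\mu'$.*

*Proof.* See Appendix A. ∎

Since $\mu(1)>0$, it follows that $I$ is an open interval containing $1$.

## 5 Main Theorem and Analysis

**Theorem 1 (Shape of the exact balls).** *Let $1\le\zeta\le\infty$ and $r>0$.*

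- **(a)** *The set $\tilde B_r$ is convex.*
- **(b)** *If $\zeta>1$ and the metric is normalised, then $d(\mathbf p)\le r$ if and only if*
$$\frac{\mu}{1+\mu}(b^1)^2+(b^2)^2+4\mu\sin^2\tfrac\theta2\ \le\ h\qquad\text{for all } m\in I. \tag{10}$$
*The quadric with parameter $m$ touches the sphere $\{D=r\}$ along the whole segment $\ell_m$.*
- **(c)** *The distance is determined by its coradial values:*
$$D(X,Y,Z)=\min_{0\le\xi\le\sqrt{4-Z}}D\Big(0,\ Y+(\sqrt X-\sqrt\kappa\,\xi)^2,\ Z+\xi^2\Big). \tag{11}$$
- **(d)** *The slices $\{(x,y)\mid d(x,y,\theta)\le r\}$ are convex for all $\theta$ if and only if $r\sqrt{\zeta^2-1}\le\pi w_3$.*

*Proof.* If $\zeta=1$, then $\kappa=0$ and $D^2=w_1^2(X+Y)+w_3^2\theta^2$ with $\theta\in[0,\pi]$. Parts (c) and (d) are then immediate. Part (a) holds because the derivative of $\theta^2$ with respect to $Z$ is $\theta/\sin\theta$, which is increasing.

For $\zeta>1$ we may assume (3), so that $\kappa=1$. Parts (a) and (b) are proved in Section 5.1, part (c) in Section 5.2, and part (d) in Section 5.3. ∎

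### 5.1 Convexity

**Lemma 3 (The segments cover the sphere).** *If $q\in\operatorname{int}\Pi$ and $D(q)=r$, then $q\in\ell_m$ for some $m\in I$.*

*Proof.* A minimizer to a point of $Q^{-1}(q)$ cannot run along a coordinate axis. After applying a symmetry, we may therefore assume that it is $\gamma=\gamma_{m,\tau,u}$. Since $q$ is interior, (5) shows that $G$, $c$, $\operatorname{sn}\tau$ and $\operatorname{dn}\tau$ are nonzero.

We claim that $G(v)$ and $\operatorname{cn}v$ do not vanish for $0<v<u$. The restriction of $\gamma$ to $[\tau-v,\tau+v]$ is a left translate of the arc $\gamma_{m,\tau,v}$. Let $g$ be the endpoint of this arc.

- If $G(v)=0$, then by (5) the arc $\gamma_{m,-\tau,v}$ also ends at $g$. The two arcs have opposite nonzero forward velocities at their midpoints.
- If $\operatorname{cn}v=0$, then $g$ has angle $\pi$, so $g^2$ is the identity. Reversing the arc and left translating it by $g$ gives another arc from $\mathbf p_0$ to $g$. The two arcs have opposite nonzero angular velocities at their midpoints.

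In either case we can replace the middle part of $\gamma$ by a different arc of the same speed and length. This gives a second constant speed minimizer that agrees with $\gamma$ on an initial interval. Both are analytic, which is a contradiction.

The functions $G(\cdot)$ and $\operatorname{cn}$ are positive for small positive arguments, and hence on all of $(0,u]$. If $\operatorname{sn}$ had a first zero $v\in(0,u]$, then $\operatorname{dn}v=-1$ and $G(v)=-J(v)<0$. Thus $m\in I^0$. Since $1+\mu=G/(sc)>0$, we have $m\in I$. ∎

**Lemma 4 (Every segment lies in every quadric).** *If $m_1\in I$ and $q\in\ell_{m_1}$, then $L_{\mu(m)}(q)\le h(m)$ for all $m\in I$.*

*Proof.* Write $q=(X,Y,Z)$ and $\Phi(m)=h(m)-L_{\mu(m)}(q)$. By Lemma 2,
$$\Phi'=\mu'\cdot\Big(4s^2-Z-\frac X{(1+\mu)^2}\Big).$$
The bracket is strictly decreasing on $I$, because $s$ and $1+\mu$ are positive and decreasing. By (9), both the bracket and $\Phi$ vanish at $m_1$. Since $\mu'<0$, the function $\Phi$ decreases before $m_1$ and increases after it. Hence $\Phi\ge0$. ∎

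*Proof of Theorem 1(a) and (b).* Let $P$ be the set of points of $\Pi$ that satisfy $L_\mu\le h$ for all $m\in I$. It is closed and convex. We show that $\tilde B_r=P$.

Let $q\in\operatorname{int}\Pi$ with $D(q)\le r$. Increase its coordinate $Y$ until $D=r$. By Lemmas 3 and 4 the resulting point is in $P$. Every $L_\mu$ is increasing in $Y$, so $q\in P$. Such points $q$ are dense in $\tilde B_r$, because $B_r$ is the closure of the open set $\{d<r\}$. Hence $\tilde B_r\subset P$.

In particular $P$ has interior points, so it is the closure of its interior. Suppose that $q\in\operatorname{int}P$ has $D(q)>r$. Then $D(tq)=r$ for some $t\in(0,1)$, and $tq\in\operatorname{int}\Pi$. By Lemmas 3 and 1 there is an $m\in I$ with $tL_\mu(q)=h$. As $h>0$, this gives $L_\mu(q)>h$, a contradiction. Hence $P\subset\tilde B_r$.

Finally, let $q\in\ell_m$, so that $D(q)\le r$ and $L_\mu(q)=h$. Any increase of $Y$ takes $q$ out of $P=\tilde B_r$. Therefore $D(q)=r$. ∎

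**Remark 1 (The chord is needed).** For $\zeta>1$, no ball is convex in the variables $(X,Y,\theta^2)$. Take two points of $\ell_1$, and form their midpoint in these variables. The two points have different $Z$, the function $\theta^2\mapsto Z$ is strictly concave, and $\mu(1)>0$. So the midpoint violates (10) for $m=1$.

### 5.2 Reduction to the Coradial Plane

*Proof of Theorem 1(c).* For $q=(X,Y,Z)$ let
$$q_\xi=\big(0,\ Y+(\sqrt X-\xi)^2,\ Z+\xi^2\big).$$
For every $\mu>-1$,
$$L_\mu(q_\xi)-L_\mu(q)=(1+\mu)\Big(\xi-\frac{\sqrt X}{1+\mu}\Big)^2\ge0.$$
By (b), every set $\tilde B_r$ that contains $q_\xi$ also contains $q$. So $D(q)\le D(q_\xi)$.

Now let $q\in\operatorname{int}\Pi$ and $r=D(q)$. By Lemma 3, $q\in\ell_m$ for some $m\in I$. For $\xi=\sqrt X/(1+\mu)$, equation (9) gives $q_\xi=(0,4mJ^2,4s^2)$. This is the coradial endpoint of $\ell_m$, so $D(q_\xi)=r$. Thus (11) holds on $\operatorname{int}\Pi$, and by continuity on $\Pi$. ∎

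For $\kappa=0$, formula (11) expresses that $d$ is invariant under rotations of $(b^1,b^2)$. It is the form that this invariance takes for anisotropic metrics.

### 5.3 Convexity of the θ-Isocontours

*Proof of Theorem 1(d).* For a normalised metric the condition reads $r\le\pi\sqrt\delta$.

Suppose that it holds. For $m>1$ we have
$$u\sqrt m<\frac r{2\sqrt\delta}\le\frac\pi2<K(1/m),$$
so $n>0$. For $m\le1$ we always have $n>0$. Thus $\mu>0$ on $I$. By (10), every slice is an intersection of filled ellipses, possibly degenerate or empty, and is therefore convex.

Suppose instead that $r>\pi\sqrt\delta$. The function $u\sqrt m-K(1/m)$ is negative for $m$ slightly above $1$ and positive for large $m$. Its zero belongs to $I^0$, and there $\mu=0$. By Lemma 2, a slightly larger $m$ has $-1<\mu<0$.

The parallel endpoint $(X,Y,0)$ of this $\ell_m$ has $X>0$, so
$$Y=h-\frac\mu{1+\mu}X>h.$$
The points $(x,y,\theta)=(\pm\sqrt X,\sqrt Y,0)$ lie in $B_r$, while their midpoint violates (10). ∎

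For example, the ball with $\zeta=2$, $w_3=1$ and $r=2.5$ in [1, Table 1] is already past the threshold.

### 5.4 An Elementary Bound

The quadric with $m=1$ needs no elliptic functions. For $w_2<\infty$ we use it to compare $d$ with the *chordal half-angle approximation*
$$\rho_{ch}:=\sqrt{w_1^2X+w_2^2Y+w_3^2Z}.$$

**Corollary 1 (Global error bound).** *Let $\zeta>1$, with the metric not necessarily normalised. Put $u=\frac r{2w_3}\sqrt{1-\zeta^{-2}}$ and $\vartheta=\tanh(u)/u$. On $B_r$ we have*
$$w_1^2X+\frac Y{(1-\vartheta)w_1^{-2}+\vartheta w_2^{-2}}+\frac{w_3^2Z}\vartheta\le r^2.$$
*If $w_2<\infty$, then on all of $\mathbb M_2$*
$$\rho_{ch}^2\le\Big(1+\frac{(\zeta-\zeta^{-1})^2}{12w_3^2}\,d^2\Big)d^2 .$$

*Proof.* For a normalised metric and $m=1$ we have
$$J=(1+\delta-\vartheta)u,\qquad \mu=\frac{1+\delta-\vartheta}\vartheta,\qquad h=(1+\delta-\vartheta)r^2.$$
Inserting this in (10) and undoing the normalisation gives the first inequality. Its left side is at least $\rho_{ch}^2/\big(1+(1-\vartheta)(\zeta^2-1)\big)$. Now take $r=d$ and use $1-\vartheta\le u^2/3$. ∎

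The corresponding estimate for $\rho_b$ in [1, Lem. 7] is local, has a remainder term, and has a coefficient of order $\zeta^6$.

## 6 Commuting Erosions

Morphological convolution on $SE(2)$ is not commutative. Exact kernels of the same metric do commute, because $B_rB_{r'}=B_{r+r'}$. The chordal approximation keeps this commutation with the exact kernels.

**Theorem 2 (Exact commutation).** *Let $w_2<\infty$ and $E_a=\{\rho_{ch}\le a\}$. Then $E_aB_r=B_rE_a$ for all $a,r\ge0$. Consequently, let $k$ be an exact kernel (1), and let $k_{ch}$ be a kernel of the form (1) with $\rho_{ch}$ in place of $d$. Whatever their times and exponents,*
$$k\,\square\,k_{ch}=k_{ch}\,\square\,k.$$

*Proof.* Let $H^L$ be the geodesic Hamiltonian, and let $H^R$ be the right-invariant Hamiltonian that agrees with it at the identity. Their flows $\varphi^L_t$ and $\varphi^R_t$ are complete and commute. The right-invariant frame is
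$$\mathcal R_1=\partial_x,\qquad \mathcal R_2=\partial_y,\qquad \mathcal R_3=\partial_\theta-y\partial_x+x\partial_y.$$
For $f=\rho_{ch}^2/2$ and $z=w_1^2b^1+iw_2^2b^2$ one computes
$$\mathcal A_1f+i\mathcal A_2f=e^{-i\theta/2}z,\qquad \mathcal A_3f=w_3^2\sin\theta-\tfrac12(w_2^2-w_1^2)b^1b^2,$$
$$\mathcal R_1f+i\mathcal R_2f=e^{i\theta/2}z,\qquad \mathcal R_3f=w_3^2\sin\theta+\tfrac12(w_2^2-w_1^2)b^1b^2.$$
The spatial terms contribute $(w_2^2-w_1^2)b^1b^2\sin\theta$ to $H^L(\mathrm df)-H^R(\mathrm df)$, and the angular terms contribute the opposite. Hence
$$H^L(\mathrm df)=H^R(\mathrm df). \tag{12}$$

Let $a^2/2$ be a regular value of $f$, and let $g\in E_aB_r\setminus E_a$. Parametrise a shortest geodesic from $E_a$ to $g$ on $[0,1]$. It has length at most $r$, and its initial covector is $\lambda=\nu\,\mathrm df$ for some constant $\nu>0$.

By (12), the function $H^L-H^R$ vanishes on the graph of $\nu\,\mathrm df$. This graph is Lagrangian, so the flow of $H^L-H^R$ preserves it. Along this flow on the graph, Euler's identity gives $\nu\dot f=2(H^L-H^R)=0$.

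So $\tilde\lambda=\varphi^R_{-1}\varphi^L_1\lambda$ lies over a point $\tilde g\in E_a$, and $H^R(\tilde\lambda)=H^R(\lambda)=H^L(\lambda)$. Since $\varphi^R_1\tilde\lambda$ lies over $g$, the right-invariant distance from $\tilde g$ to $g$ is at most $r$. This distance equals $d(g\tilde g^{-1})$, so $g\in B_rE_a$.

Thus $E_aB_r\subset B_rE_a$. Both $E_a$ and $B_r$ are invariant under inversion, which gives equality. Regular values are dense and the sets are compact, so a decreasing limit extends the equality to all $a\ge0$.

It follows that the two factors in any product $\mathbf p=gg'$ can be exchanged for factors in the opposite order, without increasing $\rho_{ch}$ on the one or $d$ on the other. The kernels are increasing functions of $\rho_{ch}$ and $d$, so they commute. ∎

**Remark 2.** For $f=\rho_b^2/2$, the two sides of (12) differ by $(w_2^2-w_1^2)b^1b^2(\sin\theta-\theta)$, so this identity also requires the chord. It is an $SE(2)$ analogue of the observation of Moser and Veselov [12] that their discrete rigid body has the same integrals as the continuous one.

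## 7 Conclusion

In squared half-angle coordinates, with the angle replaced by its chord, every Riemannian and sub-Riemannian ball considered in PDE-G-CNNs on $\mathbb M_2$ is convex. The sphere is ruled by straight segments that join coradial points to cocircular or parallel ones. Along each segment it is supported by one explicit half-angle quadric.

This gives the exact kernels a global description that requires neither an eikonal solver nor a search for the minimizing geodesic. Any finite subfamily of (10) gives an outer approximation of the ball, and any convex hull of points (8) gives an inner one. We have not tested such kernels in trained networks. Whether a similar convexity holds on $SO(3)$ or $\mathbb M_3$ is left open.

## Appendix A Proof of Lemma 2

**Derivatives in the parameter.** Let $S(t)=\int_0^t\operatorname{sn}^2$. As long as $\operatorname{dn}>0$ on $[0,t]$, we have
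$$t=\int_0^{\operatorname{am}t}\frac{\mathrm d\chi}{\sqrt{1-m\sin^2\chi}},\qquad S=\int_0^{\operatorname{am}t}\frac{\sin^2\chi\,\mathrm d\chi}{\sqrt{1-m\sin^2\chi}}.$$
Put $W=\int_0^t\operatorname{sn}^2/\operatorname{dn}^2$. Differentiating in $m$ at fixed $t$ gives
$$-2\,\partial_m\operatorname{am}=W\operatorname{dn},\qquad 2m\,\partial_mS=W\operatorname{dn}^2-S. \tag{13}$$
Differentiation in $t$ shows that $(1-m)W=t-S-\operatorname{sn}\operatorname{cn}/\operatorname{dn}$. Eliminating $W$, we get
$$-2(1-m)\,\partial_m\operatorname{am}=(t-S)\operatorname{dn}-\operatorname{sn}\operatorname{cn},\qquad 2m\,\partial_mS=-2\operatorname{dn}\,\partial_m\operatorname{am}-S.$$
By analyticity these two identities hold for all $t$.

Now set $t=u(m)$, for which $u'=-\delta u/(2(1+\delta m))$. Define
$$\Xi=-2(\operatorname{am}u)',\qquad C=\frac{(1+\delta)u}{1+\delta m}-S(u)=\frac1{1+\delta m}\int_0^u(\operatorname{cn}^2+\delta\operatorname{dn}^2).$$
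The chain rule gives
$$s'=-\tfrac12c\,\Xi,\qquad (1-m)\Xi=nC-sc,\qquad 2mJ'=n\Xi-J. \tag{14}$$
Hence $(mJ^2)'=Jn\Xi=-\mu(s^2)'$, which proves $h'=4s^2\mu'$. It remains to show that $\Xi>0$ and $\mu'<0$.

**The case $n>0$.** Since $m\in I^0$, the function $\operatorname{dn}$ decreases on $[0,u]$, so it is positive there. Put $\psi(t)=\operatorname{am}(ut)$ for $t\in[0,1]$. For $t>0$ we have $0<\psi<\pi/2$, and by (13)
$$\psi'=\operatorname{dn}(ut)\big(tu'-\tfrac12W(ut)\big)<0.$$
Thus $\Xi>0$, and $J/u=\int_0^1(\delta+\sin^2\psi)\,\mathrm dt$ has negative derivative.

Let $A=\sin\psi\cos\psi$ and $M=mu^2$. Then $M'>0$ and $\ddot\psi=-MA$. Differentiating this equation in $m$, we find
$$\partial_t\big(A\dot\psi'-A'\dot\psi\big)=-M'A^2+4A\dot\psi^2\psi'<0\qquad(t>0).$$
The bracket vanishes at $t=0$, so it is negative at $t=1$. This says that $\dot\psi(1)/A(1)=un/(sc)$ has negative derivative. Therefore
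$$\mu=\frac Ju\cdot\frac{un}{sc}$$
is a product of two positive functions with negative derivatives, and $\mu'<0$.

**The case $n\le0$.** Here $m>1$. By (14) and $mc^2=m-1+n^2$,
$$\Xi\ge\frac{sc}{m-1}\ge\frac s{mc}>0. \tag{15}$$
Differentiating $(n/c)^2=1+(1-m)s^2/c^2$ and using (14) gives
$$\Big(\frac nc\Big)'=-\frac{sC}{2c^2}$$
wherever $n\ne0$. The zeros of $n$ are isolated, so this holds on all of $I^0$.

Applying the product rule to $\mu=J\cdot(n/c)\cdot s^{-1}$, and then using (7), we obtain
$$\begin{aligned}2\mu'&=\frac{n(n\Xi-J)}{msc}-\frac{JC}{c^2}+\frac{Jn\Xi}{s^2}\\[2pt]&=\frac{nF}{ms^2}\Big(\Xi-\frac s{mc}\Big)-\frac1{c^2}\Big(JC-\frac{n^2}{m^2}\Big).\end{aligned}$$
The first term of the last line is nonpositive, by $n\le0$, $F>0$ and (15).

For the second term, $m\operatorname{sn}^2\le1$ gives $J\ge(1+\delta m)\int_0^u\operatorname{sn}^2$. By the Cauchy–Schwarz inequality,
$$JC\ge\int_0^u\operatorname{sn}^2\int_0^u\operatorname{cn}^2\ge\Big(\int_0^u\operatorname{sn}\operatorname{cn}\Big)^2=\frac{(1-n)^2}{m^2}>\frac{n^2}{m^2}.$$
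Hence $\mu'<0$. ∎
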